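\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\newcommand{\C}{\mathcal{C}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}

\title{\bf A short proof of identifiability for copula based\\ dependent censoring in cure models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delhelle and Van Keilegom showed that a parametric mixture cure model with dependent censoring is identifiable, even when the association parameter of the copula is unknown. Most of their proof consists in separating this parameter from the cure fraction, by a different calculation for each of seven copula families. We replace these calculations by one observation. The probability of cure, given the rank of the censoring time, is a real analytic function of that rank. Its values beyond the cure threshold therefore determine it everywhere, and its integral is the cure fraction. The association parameter can then be read off. We recover the latency by inverting a monotone function, so that it needs no parametric form, and the extra conditions imposed for the Gumbel and Gaussian copulas become unnecessary.
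\end{abstract}

\section{Introduction}

In a follow-up study, the time $T$ until an event is recorded only if it precedes a censoring time $C$. When the reasons for leaving the study are related to the event, $T$ and $C$ are dependent, and their joint law cannot be recovered without further assumptions (Tsiatis \cite{Tsiatis}). Zheng and Klein \cite{ZK} recovered the margins under a known copula. Czado and Van Keilegom \cite{CVK} allowed the copula to contain an unknown parameter. In exchange they took parametric margins, which they identified from the observed densities at the ends of the time axis.

A second complication is that some subjects never experience the event. Mixture cure models describe this by giving $T$ an atom at infinity; see Amico and Van Keilegom \cite{AVK} for a review. Li et al.\ \cite{Li} combined a cure fraction with a prescribed dependence structure. Delhelle and Van Keilegom \cite{DVK} proved that the cure fraction and the association parameter can be identified together. Their result has two parts: a brief reduction to five conditions, and a long verification of these conditions for four families of margins and seven families of copulas. The extension to covariates by Delhelle, El Ghouch and Van Keilegom \cite{DEVK} refers back to this verification.

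The main difficulty is that the incidence and the association parameter appear together in the density of the late censoring times. In \cite{DVK} they are disentangled one copula at a time, by means of ratios of derivatives, second derivatives for two rotated Clayton copulas, and an elimination argument for the third. We obtain the incidence first, by analytic continuation and integration, in the same way for all copulas. The remaining equation has one unknown and is solved by inspection. Two smaller changes shorten the rest. A monotone inversion makes two of the five conditions superfluous, and a single comparison of integrals handles the truncated Weibull, Gamma and log-logistic margins. The latter also replaces a step that was checked numerically in \cite{DVK}.

Several ingredients are borrowed. The identification of the censoring distribution through a limit follows \cite{CVK,DVK}, and the short computations at zero for untruncated Weibull and log-normal margins are also found in Jimenez and Laverny \cite{JL}. The monotone inversion is an elementary case of the copula-graphic idea of \cite{ZK}. Analytic extrapolation of a copula was used by Arellano and Bonhomme \cite{AB} to identify sample selection models. To our knowledge it has not been used to separate a cure fraction from dependent censoring.

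Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix. They use no result from \cite{CVK} or \cite{DVK}.

\section{The model}

We observe $Y=\min(T,C)$ and $\Delta=I(T\le C)$, where
\[
P(T\le t,\,C\le c)=\C_\theta\{pF_U(t),F_C(c)\},\qquad 0\le t,c<\infty. \tag{2.1}
\]
Here $\C_\theta$ is a copula and $p=P(T<\infty)\in(0,1)$ is the incidence. The latency distribution $F_U=F_{U,\theta_U}$ has a density $f_U$ supported in $[0,\tau]$, where $\tau<\infty$ is the cure threshold. The censoring distribution $F_C=F_{C,\theta_C}$ has a density $f_C$ that is positive on $(0,\infty)$. The parameter is $\alpha=(\theta,\theta_U,\theta_C,p)\in A=\Theta\times\Theta_U\times\Theta_C\times(0,1)$.

Put $h_\theta(u|v)=\partial_v\C_\theta(u,v)$ and $h^*_\theta(v|u)=\partial_u\C_\theta(u,v)$. These are the conditional distribution functions of the copula. With
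\[
h_{T|C,\alpha}(y)=h_\theta\{pF_U(y)|F_C(y)\},\qquad h_{C|T,\alpha}(y)=h^*_\theta\{F_C(y)|pF_U(y)\},
\]
the law of the data satisfies
\begin{align*}
f_{Y,\Delta}(y,0)&=f_C(y)\{1-h_{T|C,\alpha}(y)\}, \tag{2.2}\\
f_{Y,\Delta}(y,1)&=pf_U(y)\{1-h_{C|T,\alpha}(y)\}, \tag{2.3}\\
P(Y\le y)&=F_C(y)+pF_U(y)-\C_\theta\{pF_U(y),F_C(y)\}. \tag{2.4}
\end{align*}
Two parameters $\alpha,\tilde\alpha$ are \emph{equivalent} if they give the same densities (2.2) and (2.3). A quantity is \emph{identified} if it takes the same value at equivalent parameters. A tilde marks quantities computed at $\tilde\alpha$.

We consider the seven copula families of \cite{DVK}; see Nelsen \cite{Nelsen} for background. Write $\bar u=1-u$, let $\mathcal K_\theta(u,v)=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$ be the Clayton copula, and let $\Phi$ and $\Phi_\theta$ be the standard univariate and bivariate normal distribution functions, the latter with correlation $\theta$.
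\begin{center}
\begin{tabular}{lll}
\toprule
Family & $\C_\theta(u,v)$ & Range\\
\midrule
Frank & $-\theta^{-1}\log\{1+(e^{-\theta u}-1)(e^{-\theta v}-1)/(e^{-\theta}-1)\}$ & $\theta\ne0$\\
Joe & $1-(\bar u^\theta+\bar v^\theta-\bar u^\theta\bar v^\theta)^{1/\theta}$ & $\theta\ge1$\\
Clayton(90) & $v-\mathcal K_\theta(\bar u,v)$ & $\theta>0$\\
Clayton(180) & $u+v-1+\mathcal K_\theta(\bar u,\bar v)$ & $\theta>0$\\
Clayton(270) & $u-\mathcal K_\theta(u,\bar v)$ & $\theta>0$\\
Gumbel & $\exp[-\{(-\log u)^\theta+(-\log v)^\theta\}^{1/\theta}]$ & $\theta\ge1$\\
Gaussian & $\Phi_\theta\{\Phi^{-1}(u),\Phi^{-1}(v)\}$ & $|\theta|<1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Identifiability}

We first state general conditions for identification, and then verify them. Conditions (A1)--(A5) below are those of \cite{DVK}, in the order in which they are used.
\begin{itemize}
\item[(A1)] If $f_C(y)/\tilde f_C(y)\to1$ as $y\to0$, or as $y\to\infty$, then $\theta_C=\tilde\theta_C$.
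\item[(A2)] Either $\lim_{y\to0}h_{T|C,\alpha}(y)=0$ for all $\alpha\in A$, or $\lim_{y\to\infty}h_{T|C,\alpha}(y)=0$ for all $\alpha\in A$.
\item[(A3)] If $h_\theta\{p|F_C(y)\}=h_{\tilde\theta}\{\tilde p|F_C(y)\}$ for all $y>\tau$, then $p=\tilde p$ and $\theta=\tilde\theta$.
\item[(A4)] If $f_U(y)/\tilde f_U(y)\to1$ as $y\to0$, then $\theta_U=\tilde\theta_U$.
\item[(A5)] $\lim_{y\to0}h_{C|T,\alpha}(y)=0$ for all $\alpha\in A$.
\end{itemize}
The last two can be replaced by a condition that does not involve the margins:
\begin{itemize}
\item[(B)] $h^*_\theta(v|u)<1$ for all $u,v\in(0,1)$ and $\theta\in\Theta$.
\end{itemize}

\begin{Theorem}[Identification conditions]
Under (A1)--(A3), the parameters $\theta_C$, $p$ and $\theta$ are identified. If (B) also holds, then $F_U$ is identified. If instead (A4) and (A5) also hold, then $\theta_U$ is identified.
\end{Theorem}

The version with (A4) and (A5) is Theorem 3.1 of \cite{DVK}. The next result corresponds to their Theorem 3.2, where the work lies. As in their proof, truncated densities are truncated at a common point $\tau$.

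\begin{Theorem}[Identifiability]\leavevmode
\begin{itemize}
\item[(a)] The truncated log-normal, log-logistic, Weibull and Gamma families satisfy (A4).
\item[(b)] The log-normal, log-logistic, Weibull and Gamma families satisfy (A1).
\item[(c)] Whatever the margins, all seven copula families satisfy (A3) and (B), and the Frank, Joe and rotated Clayton families satisfy (A2) and (A5).

The Gumbel family satisfies (A5) if
\[
\lim_{y\to0}\frac{\log F_C(y)}{\log\{pF_U(y)\}}>0\quad\text{for all }\alpha\in A. \tag{3.1}
\]
It satisfies (A2) if $\Theta\subset(1,\infty)$, and also for any $\Theta\subset[1,\infty)$ if the limit in (3.1) is always finite.

The Gaussian family satisfies (A5) if
\[
\lim_{y\to0}\big[\Phi^{-1}\{F_C(y)\}-\theta\,\Phi^{-1}\{pF_U(y)\}\big]=-\infty\quad\text{for all }\alpha\in A. \tag{3.2}
\]
It satisfies (A2) if $\Theta\subset(-1,0]$ or $\Theta\subset(0,1)$.
\end{itemize}
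\end{Theorem}

The key to (A3) is that a copula has uniform margins, so that
\[
\int_0^1h_\theta(p|v)\,dv=\C_\theta(p,1)=p\qquad\text{whatever the value of }\theta. \tag{3.3}
\]
The data reveal the integrand only for $v>F_C(\tau)$, but it is analytic, so this is enough.

Part (c) differs from the wording in \cite{DVK} at two kinds of boundary values, where that wording needs correction. First, the statement there admits the Gaussian values $\theta=\pm1$, although the proof takes $|\theta|<1$. At these values $h_\theta(p|v)$ is the indicator of $v<p$ or of $v>1-p$, and (A3) fails. Second, (A2) can fail when a Gumbel or Gaussian parameter set contains both independence and positive dependence; an example closes the Appendix. Identifiability itself survives in this second case, as the combined result shows.

\begin{Corollary}
Let $F_C$ belong to one of the four families in (b), and let $\C_\theta$ belong to one of the seven copula families, with $\Theta\subset(-1,0]$ or $\Theta\subset[0,1)$ in the Gaussian case. Let $F_U$ range over all distributions on $[0,\infty)$ with a density and bounded support. Then the law of $(Y,\Delta)$ determines $\theta_C$, $p$, $\theta$ and $F_U$.
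\end{Corollary}

This covers every combination of the named margins and copulas, with no need to know $\tau$. Its proof uses none of (A4), (A5), (3.1) and (3.2). We treat those conditions only in order to recover the full statements of \cite{DVK}.

\section{Discussion and future research}

The verification of (A3) uses two properties of a copula family: the section $v\mapsto\C_\theta(p,v)$ is analytic, and for known $p$ it determines $\theta$. It therefore applies unchanged to other families with these properties, including families with several parameters.

Like \cite{DVK}, we assume a bounded latency and a known sign of the Gaussian correlation, and we leave aside the unrotated Clayton copula. Analytic continuation gives uniqueness but no bound on the precision of an estimator. Corollary 3.3 suggests estimating $F_U$ nonparametrically, and the rates attainable in that model remain to be studied.

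\section*{Appendix: Proofs}

We use standard facts about real analytic functions \cite{KP}. Sums, products, quotients with non-zero denominator, compositions and primitives of such functions are analytic, and so is the inverse of an analytic function with non-vanishing derivative. The \emph{identity theorem} states that two analytic functions on an open interval that agree on a non-empty open subinterval agree throughout.

\begin{proof}[Proof of Theorem 3.1]
Let $\alpha$ and $\tilde\alpha$ be equivalent. By (2.2) and (A2), $f_C/\tilde f_C$ tends to one at $0$ or at $\infty$, so $\theta_C=\tilde\theta_C$ by (A1). For $y>\tau$ we have $F_U(y)=\tilde F_U(y)=1$. Cancelling $f_C(y)$ in (2.2) and applying (A3) gives $p=\tilde p$ and $\theta=\tilde\theta$.

Under (B), the map $u\mapsto u-\C_\theta(u,v)$ is strictly increasing for each $v\in(0,1)$, since its derivative is $1-h^*_\theta(v|u)$. Hence (2.4) determines $pF_U(y)$ for every $y>0$. Under (A5), equation (2.3) gives $f_U/\tilde f_U\to1$ at $0$, and (A4) gives $\theta_U=\tilde\theta_U$.
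\end{proof}

\begin{proof}[Proof of Theorem 3.2(a) and (b)]
Let $f,\tilde f$ belong to the same family, truncated at $\tau\in(0,\infty]$. The value $\tau=\infty$ means no truncation, and limits at $\infty$ refer to that case.

For a log-normal density, $\log f$ is a quadratic polynomial in $\log y$, with leading coefficients $-1/(2\sigma^2)$ and $\mu/\sigma^2-1$. If $\log(f/\tilde f)$ has a finite limit at $0$ or at $\infty$, these coefficients agree for $f$ and $\tilde f$. Hence so do $\sigma$ and $\mu$.

The Weibull, Gamma and log-logistic densities with shape $k$ and scale $\lambda$ all have the form
\[
f(y)=\frac{y^{k-1}w_k(y/\lambda)}{Z(k,\lambda)},\qquad Z(k,\lambda)=\int_0^\tau s^{k-1}w_k(s/\lambda)\,ds,
\]
with $w_k(x)=e^{-x^k}$, $e^{-x}$ and $(1+x^k)^{-2}$, respectively. Each $w_k$ decreases strictly from $w_k(0)=1$. Thus $f(y)\sim y^{k-1}/Z(k,\lambda)$ as $y\to0$, and $Z$ is strictly increasing in $\lambda$. A ratio $f/\tilde f$ that tends to one at $0$ therefore forces first $k=\tilde k$ and then $\lambda=\tilde\lambda$.

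Now suppose that $f/\tilde f$ has a finite positive limit at $\infty$. For the Weibull and Gamma families, $\log f$ equals a constant plus $(k-1)\log y$, minus $(y/\lambda)^k$ or $y/\lambda$, respectively. Comparing orders of growth gives $(k,\lambda)=(\tilde k,\tilde\lambda)$. For the log-logistic family, $f(y)\sim k\lambda^ky^{-k-1}$. So $k=\tilde k$, and the limit is one only if $\lambda=\tilde\lambda$.
\end{proof}

In each of the four untruncated families, this proof also shows that
\[
\text{if $f/\tilde f$ has a finite positive limit at $\infty$, then it has a positive limit at $0$.} \tag{$*$}
\]

\begin{proof}[Proof of Theorem 3.2(c)]
Differentiating each copula once in $v$ gives the middle column below, where
\[
K(u|v)=\{1+v^\theta(u^{-\theta}-1)\}^{-1-1/\theta},\qquad a=-\log u,\quad b=-\log v,\quad r=(a^\theta+b^\theta)^{1/\theta}.
\]
The last column records one feature of the function $H(v)=h_\theta(p|v)$.
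\begin{center}
\small\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\toprule
Family & $h_\theta(u|v)$ & Feature of $H$\\
\midrule
Frank & $\Big\{1+e^{\theta v}\,\dfrac{e^{-\theta u}-e^{-\theta}}{1-e^{-\theta u}}\Big\}^{-1}$ & $\log(1/H-1)$ has slope $\theta$ in $v$\\
Joe & $(1-\bar u^\theta)\{1+\bar u^\theta(\bar v^{-\theta}-1)\}^{1/\theta-1}$ & $H(0+)=1-\bar p^{\,\theta}$\\
Clayton(90) & $1-K(\bar u|v)$ & $H(1-)=1-\bar p^{\,\theta+1}$\\
Clayton(180) & $1-K(\bar u|\bar v)$ & $H(0+)=1-\bar p^{\,\theta+1}$\\
Clayton(270) & $K(u|\bar v)$ & $H(0+)=p^{\theta+1}$\\
Gumbel & $e^{b-r}(b/r)^{\theta-1}$ & $\int_0^pH=\C_\theta(p,p)=p^{2^{1/\theta}}$\\
Gaussian & $\Phi\Big\{\dfrac{\Phi^{-1}(u)-\theta\Phi^{-1}(v)}{\sqrt{1-\theta^2}}\Big\}$ & $\Phi^{-1}(H)$ has slope $\dfrac{-\theta}{\sqrt{1-\theta^2}}$ in $\Phi^{-1}(v)$\\
\bottomrule
\end{tabular}
\end{center}
For $u,v\in(0,1)$, every entry of the middle column is analytic in $v$ and lies strictly between $0$ and $1$.

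\emph{Condition (A3).} The hypothesis says that $h_\theta(p|v)=h_{\tilde\theta}(\tilde p|v)$ on the non-empty interval $F_C(\tau)<v<1$. By the identity theorem, equality holds on all of $(0,1)$. Integrating and using (3.3) gives $p=\tilde p$. For fixed $p$, every quantity in the last column is strictly monotone in $\theta$, so $\theta=\tilde\theta$.

\emph{Condition (B).} Exchanging $u$ and $v$ swaps Clayton(90) with Clayton(270) and leaves the other copulas unchanged. So $h^*_\theta$ is again one of the functions in the middle column, and is less than one.

\emph{Conditions (A2) and (A5).} The point $(u,v)=(pF_U(y),F_C(y))$ tends to $(0,0)$ as $y\to0$, and to $(p,1)$ as $y\to\infty$. The first five entries of the middle column tend to zero at $(0,0)$. This gives (A2), and also (A5) after exchanging $u$ and $v$.

The Gaussian entry tends to zero at $(0,0)$ if $\theta\le0$, and at $(p,1)$ if $\theta>0$. This gives (A2), while (A5) is a restatement of (3.2).

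The Gumbel entry tends to zero at $(p,1)$ if $\theta>1$, because $b/r\to0$. This gives (A2) for $\Theta\subset(1,\infty)$. Under (3.1), there is $c>0$ with $b\ge ca$ for small $y$, and then
\[
h^*_\theta(v|u)\le e^{a-r}\le\exp\big[-a\{(1+c^\theta)^{1/\theta}-1\}\big]\longrightarrow0,
\]
which is (A5). If the limit in (3.1) is finite, the same bound with $a$ and $b$ exchanged gives (A2) at zero for every $\theta\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary 3.3]
Let $\alpha$ and $\tilde\alpha$ give the same law, with $F_U$ itself playing the role of $\theta_U$, and let $\tau$ be the larger of the two thresholds. The density (2.2) is continuous, so it is the same for both at every $y>0$. The arguments above for (A1)--(A3) and (B) use only (2.2) and (2.4), and hold for any $\tau$ and any $F_U$. They prove the result provided that (A2) holds for $\Theta=\{\theta,\tilde\theta\}$.

By Theorem 3.2(c), and since $h_\theta(u|v)=u$ under independence, only one case remains. After relabelling, $\C_\theta$ is the independence copula, and $\C_{\tilde\theta}$ is Gumbel with $\tilde\theta>1$ or Gaussian with $\tilde\theta>0$. Then (2.2) gives, for $y>\tau$,
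\[
(1-p)\,f_C(y)/\tilde f_C(y)=1-h_{\tilde\theta}\{\tilde p|\tilde F_C(y)\}.
\]
Both sides are analytic on $(0,\infty)$, so equality holds for all $y>0$. By the table, the right side tends to $1$ as $y\to\infty$ and to $0$ as $y\to0$. For the latter limit in the Gumbel case, note that $0\le r-b\le a^{\tilde\theta}b^{1-\tilde\theta}\to0$. This contradicts $(*)$, so the case cannot occur.
\end{proof}

\noindent\textbf{Example (failure of (A2)).} This is not needed for the proofs. Take a truncated Weibull latency and log-normal censoring, and let $L=-\log y\to\infty$. Then $a=-\log\{pF_U(y)\}$ and $b=-\log F_C(y)$ have orders $L$ and $L^2$, while $-\Phi^{-1}\{pF_U(y)\}$ and $-\Phi^{-1}\{F_C(y)\}$ have orders $\sqrt L$ and $L$. So (3.1) holds, with an infinite limit, and (3.2) holds. Yet $h_{T|C,\alpha}(y)\to1$ as $y\to0$ for the Gaussian copula with $\theta>0$. The same is true for the Gumbel copula with $\theta>2$, since $r-b=O(L^{2-\theta})$. Under independence, $h_{T|C,\alpha}(y)\to p$ as $y\to\infty$. Hence neither alternative in (A2) holds for the Gaussian range $[0,1)$ or the Gumbel range $[1,\infty)$.

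\end{document}
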